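# Dempster's Rule for a Path through a Complete Directed Acyclic Graph in Time Sublinear in the Frame

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Bergsten and Schubert considered evidence for the vertices and against the edges of a complete directed acyclic graph. The frame Θ consists of the $2^n$ paths through the $n$ vertices, and their algorithm obtains the support and plausibility of one path in $O(|\Theta|\log|\Theta|)$ arithmetic operations. We show that, for rational evidence of bit length polynomial in $n$, these values and the conflict can be computed exactly and deterministically in $O(|\Theta|^{0.74})$ bit operations, without fast matrix multiplication. With the recent bound $\omega\le 9/4$ on the matrix multiplication exponent, the time falls to $O(|\Theta|^{0.71})$. Both exponents are below the $3/4$ that the standard matrix multiplication method gives with that bound. The main tool is a new algorithm for evaluating a multilinear polynomial at many integer points. We also show that $O(|\Theta|\log|\Theta|)$ arithmetic operations suffice for all paths together.*

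## 1. INTRODUCTION

Suppose that $n$ uncertain observations of a moving object are ordered in time, and that for each pair there is some reason to doubt a direct move from the first to the second. Every subset of the observations is a possible track. Bergsten and Schubert [1] formulated this problem in Dempster-Shafer theory. They reduced the cost of evaluating one track from $2^{O(n^2)}$ to $O(n2^n)$, which is about the cost of listing the frame.

In this paper we go below that cost by an exponential factor. For rational inputs of polynomial length we compute the conflict exactly, together with the support and plausibility of a given path when the conflict is not total. The time is $O(2^{0.74n})$ by a self-contained argument. It is $O(2^{0.71n})$ if we also use the theorem $\omega\le9/4$ of the preprint [4]. No sparsity or other structure is assumed. These algorithms use exponential space, and their advantage is asymptotic. A separate, elementary algorithm evaluates all $2^n$ paths in $O(n2^n)$ arithmetic operations.

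We first recall Dempster's rule (Section 2), state the problem (Section 3) and discuss earlier work (Section 4). We then reduce plausibility, support and conflict to polynomial evaluation (Section 5). The new algorithms are explained, analyzed and summarized in Section 6. Their complexity is established in Section 7.

## 2. DEMPSTER-SHAFER THEORY

We use the random set form of the theory [2, 3]. A piece of evidence is a random nonempty subset of a finite frame Θ. A simple support function is a random set that equals a given proposition with some probability and equals Θ otherwise.

Dempster's rule combines independent pieces of evidence by forming their intersection Γ and conditioning on its being nonempty. The conflict is $k=\Pr(\Gamma=\varnothing)$. If $k<1$, the support of an element $S\in\Theta$ and the plausibility of a set $\mathcal S\subseteq\Theta$ are

$$\mathrm{Spt}(S)=\frac{\Pr(\Gamma=\{S\})}{1-k},\qquad \mathrm{Pls}(\mathcal S)=\frac{\Pr(\Gamma\cap\mathcal S\ne\varnothing)}{1-k}.$$

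We denote the numerators by $\mathrm{Spt}^*$ and $\mathrm{Pls}^*$, and write $\mathrm{Pls}(S)$ for $\mathrm{Pls}(\{S\})$.

## 3. DISCUSSION OF THE PROBLEM

### 3.1. Evidence in the graph

The vertices are $1,\dots,n$, with an edge $ij$ whenever $i<j$. A completely specified path is a subset $S$ of the vertices, visited in increasing order, so $|\Theta|=2^n$. An incompletely specified path is the set of all paths that contain certain vertices and avoid certain others.

Each vertex $i$ has a simple support function of strength $p_i$, saying that the path contains $i$. Each edge $ij$ has one of strength $q_{ij}$, saying that $i$ and $j$ are not consecutive vertices of the path. Equivalently, we *mark* vertex $i$ with probability $p_i$ and *block* edge $ij$ with probability $q_{ij}$, all independently. An unblocked edge is *open*, and so is a path whose edges are all open. Then Γ is the set of open paths containing every marked vertex.

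We add vertices $0$ and $n+1$ with $p_0=p_{n+1}=1$, and put $q=0$ on all their edges. A path $S$ becomes the path $S^+=S\cup\{0,n+1\}$ from $0$ to $n+1$. Intervals such as $(i,j)$ denote sets of vertices.

### 3.2. The cost of a computation

Time means bit operations on a random-access machine. In statements about time, the $p_i$ and $q_{ij}$ are rationals whose length is bounded by a fixed polynomial in $n$, and the answers are exact fractions. Logarithms are binary, $H$ is Shannon entropy and $h$ is the binary entropy function.

## 4. PREVIOUS WORK

### 4.1. Evidence, reliability and polynomial evaluation

Dempster's rule is #P-hard in general (Orponen [5]). The present case is closely related to two-terminal reliability in acyclic networks, which is also #P-hard (Provan and Ball [6]). Feng and Guo [7] and Amarilli, van Bremen and Meel [8] gave randomized approximation schemes for that reliability. These do not give exact values.

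Gaspers [9], building on the recent refutations of the exponential time hypothesis, computes partition functions with constraints of bounded width in time subexponential in their total width. Our problem has on the order of $n^2$ pieces of evidence, and a direct application of that result does not improve on $2^n$. We know of no earlier bound $O(|\Theta|^{1-c})$, with $c>0$, for the problem of [1].

The standard way to go below $2^n$ on a dense graph is the split-and-list method of Williams [10], which counts cuts by size in time $2^{(\omega/3+o(1))n}$. For Max-Cut itself, [9] reports an improvement of this exponent by a positive constant. Section 7.4 shows that counting cuts is a special case of computing support.

Nüsken and Ziegler [11] evaluate polynomials at many points by matrix multiplication. Kedlaya and Umans [12] use Chinese remaindering and tables. Their approach was developed in [13, 14] into algorithms that are nearly linear when the degree in each variable grows. Our polynomials have degree one in each variable. For such polynomials, Fan and Kang [15] recover a value from a large table by reading grid points that differ in few coordinates from points on a curve.

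### 4.2. Comparison with our method

We borrow the splitting of the vertices from [10], the batching of bilinear forms from [11], and the reduction to small integers from [12]. Applied to our formula (5), the first two ideas alone would give the exponent $\omega/3$, that is, $3/4$ for $\omega=9/4$.

To do better, we use the concentration of a tensor product vector on its typical coordinates, which underlies Schumacher's quantum coding [16]. Improving this concentration with a list of reference directions is the idea of the trade-offs of Devetak and Berger [17] and Hayden, Jozsa and Winter [18]. Such methods give approximations. Our additional observation is that the error is itself a short sum of small tensor product vectors. The approximation can therefore be repeated on its own error until the answer is determined exactly, at no cost in the exponent.

Lemma 1 is a standard use of pessimistic estimators [19]. The algorithm for all paths works one coordinate at a time, as do Yates's algorithm and the fast Möbius transform [20].

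## 5. DEMPSTER'S RULE - REDUCTION TO POLYNOMIAL EVALUATION

Let $V$ be a set of vertices, with the edges between them blocked as before. Add a source and a sink. For each $v\in V$, add an edge from the source to $v$ and an edge from $v$ to the sink, blocked independently with probabilities $f_v$ and $f'_v$. The *separation probability* $\Phi(V,f,f')$ is the probability that no open path leads from the source to the sink. It equals 1 if $V$ is empty.

### 5.1. Plausibility

A path belongs to Γ exactly when it is open and no vertex outside it is marked. Hence, as in [1],

$$\mathrm{Pls}^*(S)=\prod_{v\in[1,n]\setminus S}(1-p_v)\prod_{uv\text{ an edge of }S}(1-q_{uv}).\tag{1}$$

Now let an incompletely specified path require the vertices of $V_1$ and exclude those of $V_0$. Its unnormalized plausibility is $(1-k')\prod_{v\in V_0}(1-p_v)$, where $k'$ is the conflict after deleting $V_0$ and setting $p_v=1$ on $V_1$. Indeed, no vertex of $V_0$ may be marked, and some open path avoiding $V_0$ must contain $V_1$ and all marked vertices.

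### 5.2. Support

For $i<j$ in $S^+$, put $T=S^+\cap[i,j]$ and $V=(i,j)\setminus S$. Let $\sigma_{ij}$ be the probability that $T$ is the only open path from $i$ to $j$. This event is equivalent to three statements:

1. The edges between consecutive members of $T$ are open.
2. All other edges between members of $T$ are blocked.
3. No open path leaves $T$, passes through one or more vertices of $V$, and returns to $T$.

If the first holds and another fails, we can splice an edge or a detour into $T$ and obtain a second path. If all three hold, cutting any open path from $i$ to $j$ at its visits to $T$ shows that it equals $T$. The statements concern disjoint sets of edges, so

$$\sigma_{ij}=\Phi(V,f,f')\prod_{\substack{u<v\text{ in }T\\ \text{consecutive}}}(1-q_{uv})\prod_{\substack{u<v\text{ in }T\\ \text{not consecutive}}}q_{uv},\tag{2}$$

where $f_v=\prod_{u\in T,\,u<v}q_{uv}$ and $f'_v=\prod_{w\in T,\,w>v}q_{vw}$.

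We have $\Gamma=\{S\}$ exactly when all marked vertices lie in $S^+$ and, between any two successive marked vertices, $S^+$ supplies the only open path. Different intervals involve disjoint edges. Put $\lambda_{ij}=\prod_{i<v<j}(1-p_v)$. Summing over the marked vertices gives

$$D_0=1,\qquad D_j=p_j\sum_{i\in S^+,\ i<j}D_i\,\lambda_{ij}\,\sigma_{ij}\quad(0<j\in S^+),\qquad \mathrm{Spt}^*(S)=D_{n+1}.\tag{3}$$

For example, take $n=3$ and $S=\{1,3\}$. Then $\sigma_{01}=\sigma_{34}=1$ and $\sigma_{03}=\sigma_{04}=\sigma_{14}=0$. Formula (3) gives

$$\mathrm{Spt}^*(S)=p_1(1-p_2)p_3(1-q_{13})(q_{12}+q_{23}-q_{12}q_{23}),$$

in agreement with [1, Section 5.2].

### 5.3. Conflict

The set Γ is nonempty exactly when every two successive marked vertices are joined by an open path. Let $\Phi_{ij}$ be the separation probability for $V=(i,j)$, $f_v=q_{iv}$ and $f'_v=q_{vj}$. The same summation gives

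$$E_0=1,\qquad E_j=p_j\sum_{0\le i<j}E_i\,\lambda_{ij}\,(1-q_{ij}\Phi_{ij}),\qquad 1-k=E_{n+1}.\tag{4}$$

Each of the desired values thus requires $O(n^2)$ separation probabilities, with $|V|\le n$.

### 5.4. The separation probability

Split $V$ into an earlier part $A$ and a later part $B$. Let $X\subseteq A$ be the set of vertices of $A$ reachable from the source. Let $X'\subseteq B$ be the set of vertices of $B$ from which the sink is reachable.

A path from source to sink crosses exactly once from $A\cup\{\text{source}\}$ to $B\cup\{\text{sink}\}$. The sets $X$ and $X'$ are independent of each other and of these crossing edges. Separation means that all edges from $X$ to the sink, from the source to $X'$, and from $X$ to $X'$ are blocked.

For given sets $X$ and $X'$, put $\phi_v=f_v\prod_{u\in X,\,u<v}q_{uv}$ and $\phi'_v=f'_v\prod_{w\in X',\,w>v}q_{vw}$. Exposing the vertices of $A$ in order shows that $X$ occurs with probability $\prod_{v\in X}(1-\phi_v)\prod_{v\in A\setminus X}\phi_v$. The same argument, run backwards, applies to $X'$. Define

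$$\mu(X)=\prod_{v\in X}f'_v(1-\phi_v)\prod_{v\in A\setminus X}\phi_v,\qquad \nu(X')=\prod_{v\in X'}f_v(1-\phi'_v)\prod_{v\in B\setminus X'}\phi'_v .$$

Then

$$\Phi=\sum_{X\subseteq A}\mu(X)\,F\Big(\big(\textstyle\prod_{u\in X}q_{uv}\big)_{v\in B}\Big),\qquad F(x)=\displaystyle\sum_{X'\subseteq B}\nu(X')\prod_{v\in X'}x_v.\tag{5}$$

It remains to evaluate one multilinear polynomial in $m=|B|$ variables at $N=2^{|A|}$ points. Its coefficients and the coordinates of the points have a common denominator $Q$ of polynomial length. Replacing $F$ by $Q^{m+1}F(x/Q)$ and multiplying the points by $Q$, we may assume that all of them are integers.

## 6. DEMPSTER'S RULE - THE NEW ALGORITHMS

### 6.1. One path

#### 6.1.1. Explaining the algorithm

Write $F(x)=\nu^{\mathsf T}u$, where ν is the coefficient vector and $u=\bigotimes_i(1,x_i)^{\mathsf T}$. We call a tensor product of vectors in $\mathbb C^2$ a *product vector*. Its coordinates are indexed by binary words.

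After normalization, the squared moduli of these coordinates form a distribution with independent bits. Most of the norm therefore lies on the typical words of that distribution. How many such words there are depends on the basis chosen in each factor. We prepare a list of bases in which every product vector finds a favorable one, and we transform ν into all of them in advance.

We cover the typical words by Hamming balls from a second list. Points that use the same basis and the same ball need the same entries of the transformed ν, so they can be processed together.

The atypical words cannot simply be dropped, because we want an exact answer. We express their contribution through polynomially many product vectors of exponentially small total norm, and treat these vectors in the same way. All of this is done in blocks of $b=o(m)$ variables, so that exhaustive search within a block is affordable.

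#### 6.1.2. A detailed analysis

A *design* consists of two things:

- a partition of $[0,1]$ into $g$ intervals with rational endpoints, lengths $\ell_j>0$ and midpoints $s_j$;
- a random triple $(J,Z,Y)\in\{1,\dots,g\}\times\{0,1\}^2$ with rational probabilities, such that $P_j=\Pr(J=j)>0$, $\Pr(Z=1\mid J=j)=s_j$ and $\gamma=\Pr(Y\ne Z)<1/2$.

Put

$$R=\sum_jP_j\log\frac{P_j}{\ell_j},\qquad H_1=H(Y\mid J),\qquad H_2=H(Y\mid J,Z).$$

Fix a design and a rational $\delta>0$ with $\gamma'=\gamma+6g\delta<1/2$. Implied constants may depend on both. The block length $b$ is sufficiently large and is a multiple of all denominators in the law of $(J,Z,Y)$. A partition $I=(I_1,\dots,I_g)$ of $\{1,\dots,b\}$ is *balanced* if $|I_j|=P_jb$ for all $j$.

We use the usual estimate for types [21]. The number of words of length $l\le b$ over a fixed alphabet, with prescribed letter frequencies of entropy $H$, lies between $2^{lH}/b^{O(1)}$ and $2^{lH}$.

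Let $M$ be the power of two with $b<M\le2b$, and let $K=\mathbb Q(e^{2\pi\mathrm i/M})$. We compute exactly in $K$, using rational coordinates in the power basis. Arithmetic and complex conjugation take polynomial time. So does finding the sign of a real element: after clearing denominators, a nonzero element has field norm at least 1 in absolute value, so polynomially many digits decide its sign.

Both lists are constructed by the following lemma.

**Lemma 1.** *Let $\mathcal A\neq\varnothing$ and $\mathcal Y$ be explicitly given families of subsets of a finite set Ω, with $L$ members in all. Let $0<\pi<1$ and $\pi'\geq0$ be rational. Suppose that some probability measure on Ω gives each member of $\mathcal A$ mass at least π, and each member of $\mathcal Y$ mass at most $\pi'$. Put $t=\lceil1/\pi\rceil\lceil\log 2L\rceil$.*

*Then we can find a set of at most $t$ points that meets every member of $\mathcal A$ and has at most $\log L+2t\pi'$ points in each member of $\mathcal Y$. The time is polynomial in $t$ and the input size, and the measure need not be known.*

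*Proof.* Choose points one at a time, allowing repetitions. After $i$ choices, let $a_i$ be the number of members of $\mathcal A$ not yet met, and let $c_i(W)$ count the choices that lie in $W$. Put

$$\Psi_i=a_i(1-\pi)^{-i}+\sum_{W\in\mathcal Y}2^{c_i(W)}(1+\pi')^{-i}.$$

A next point drawn from the measure does not increase Ψ in expectation. Choosing the point that minimizes Ψ therefore keeps $\Psi_i\le\Psi_0=L$. Since $(1-\pi)^{-t}\ge2L$, we get $a_t=0$. Also $2^{c_t(W)}\le Le^{t\pi'}$ for every $W\in\mathcal Y$. ∎

For a nonzero $v=(v_0,v_1)\in\mathbb C^2$, put $s(v)=|v_1|^2/\|v\|^2$. For unit vectors we have $|s(v)-s(v')|\le2\|v-v'\|$. We identify a tuple $U=(U_1,\dots,U_b)$ of $2\times2$ matrices with its tensor product. From now on, product vectors are nonzero and are given by factors in $K^2$ of bit length $b^{O(1)}$.

**Lemma 2 (the list of bases).** *In time $2^{O(b)}$ we can construct a set $\mathcal B$ of at most $2^{Rb+o(b)}$ tuples of unitary matrices over $\mathbb Q(\mathrm i)$, with the following property. For any product vector $u_1\otimes\dots\otimes u_b$ we can find, in time $2^{O(b)}$, a tuple $U\in\mathcal B$ and a balanced partition $I$ such that*

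$$\Big|\sum_{i\in I_j}s(U_iu_i)-s_jP_jb\Big|\le5\delta b\qquad\text{for all }j.\tag{6}$$

*Proof.* Rational points are dense in the 3-sphere. We may therefore fix a finite δ-dense subset $\mathcal U$ of $SU(2)$, in the operator norm, and a finite δ-dense subset $\mathcal N$ of the unit sphere of $\mathbb C^2$, both with entries in $\mathbb Q(\mathrm i)$.

Fix $v=(v_1,\dots,v_b)\in\mathcal N^b$ and draw the $U_i$ independently from Haar measure. The numbers $s(U_iv_i)$ are independent and uniform on $[0,1]$. Let $I_j$ consist of the indices for which this number lies in interval $j$. The partition is balanced with probability

$$\pi_0=\binom{b}{P_1b,\dots,P_gb}\prod_j\ell_j^{P_jb}\ge2^{-Rb}/b^{O(1)}.$$

Given the partition, the numbers are independent and uniform on their intervals. By Chebyshev's inequality, with probability at least $1/2$, all $g$ class sums are within $\delta b$ of their means $s_jP_jb$. Rounding each $U_i$ to $\mathcal U$ changes a sum by at most $2\delta b$.

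Let $A_v$ be the set of $U\in\mathcal U^b$ for which some balanced partition satisfies (6) for $v$, with $3\delta b$ on the right. We have found one measure on $\mathcal U^b$ that gives every $A_v$ mass at least $\pi_0/2$. These $2^{O(b)}$ sets can be listed by exhaustive search. Lemma 1, with $\mathcal Y$ empty, gives a set $\mathcal B$ of the stated size that meets all of them.

Given $u$, choose $v_i\in\mathcal N$ with $|\langle v_i,u_i\rangle|^2\ge(1-\delta^2/2)^2\|u_i\|^2$. This says that $v_i$ is within δ of a unit vector proportional to $u_i$. Search for $U\in\mathcal B\cap A_v$ and its partition. Passing from $v$ to $u$ adds at most $2\delta b$ to each error. ∎

Call a word $z\in\{0,1\}^b$ *typical* for $I$ if, for each $j$, its number of ones in $I_j$ differs from $s_jP_jb$ by at most $6\delta b$.

**Lemma 3 (the list of centers).** *In time $2^{O(b)}$ we can construct a set $C\subseteq\{0,1\}^b$, and a subset $C_I\subseteq C$ for each balanced $I$, such that*

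$$|C|\le2^{(1-H_2)b+o(b)},\qquad|C_I|\le2^{(H_1-H_2)b+o(b)},$$

*and every word typical for $I$ is within Hamming distance $\gamma'b$ of a member of $C_I$.*

*Proof.* Let $j(i)$ be the index of the class containing $i$. Call $z$ *exact* if it has exactly $s_jP_jb$ ones in each $I_j$. For such a $z$, let $A_{I,z}$ be the set of words $y$ for which the triples $(j(i),z_i,y_i)$ have the law of $(J,Z,Y)$ as their frequencies. Let $W_I$ be the set of $y$ for which the pairs $(j(i),y_i)$ have the law of $(J,Y)$ as their frequencies. Then $A_{I,z}\subseteq W_I$.

Under the uniform measure, all the sets $A_{I,z}$ have the same mass $\pi\ge2^{(H_2-1)b}/b^{O(1)}$. All the sets $W_I$ have the same mass $\pi'\le2^{(H_1-1)b}$. Apply Lemma 1 to these $2^{O(b)}$ sets to obtain $C$, and put $C_I=C\cap W_I$. The size bounds follow, since $H_1\ge H_2$.

An exact word $z$ is at distance $\gamma b$ from every member of the nonempty set $C\cap A_{I,z}\subseteq C_I$. A typical word is within $6g\delta b$ of an exact one. ∎

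A vector is *local*, with *label* $(U,y)\in\mathcal B\times C$, if it has the form $U^{-1}w$, where $w$ vanishes outside the Hamming ball of radius $\gamma'b$ about $y$. Put $c=\delta^2/4$.

**Lemma 4 (one round).** *In time $2^{O(b)}$, a product vector $u$ with $b$ factors can be written exactly as a sum of at most $2^{(H_1-H_2)b+o(b)}$ local vectors and at most $b^{O(1)}$ product vectors. The norms of these product vectors sum to at most $2^{-cb}\|u\|$.*

*Proof.* Take $U$ and $I$ from Lemma 2. Assign each typical word to a center in $C_I$ within distance $\gamma'b$. This splits the restriction of $Uu$ to the typical words into at most $|C_I|$ parts. Applying $U^{-1}$ to these parts gives the local vectors.

For $x\in\{0,\dots,b\}^g$, let $w_x$ be the restriction of $Uu$ to the words with exactly $x_j$ ones in each $I_j$. Write $U_iu_i=(a_i,a'_i)^{\mathsf T}$ and $t^x=\prod_jt_j^{x_j}$. Then

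$$w(t)=\bigotimes_{i=1}^b\big(a_i,\ t_{j(i)}a'_i\big)^{\mathsf T}=\sum_xt^xw_x.$$

We must still account for those $w_x$ with $|x_j-s_jP_jb|>6\delta b$ for some $j$. Fix such an $x$ and $j$.

Suppose first that $x_j>s_jP_jb+6\delta b$. Let $t_j$ range over the $M$-th roots of unity multiplied by $1+\delta$, and let every other coordinate of $t$ range over the $M$-th roots of unity. Since $M>b$, Fourier inversion gives

$$w_x=M^{-g}\sum_tt^{-x}w(t).\tag{7}$$

This is a sum of $M^g$ product vectors.

To bound their norms, draw a word $z$ with probability $|(Uu)_z|^2/\|u\|^2$, and let ξ be its number of ones in $I_j$. The bits of $z$ are independent, and (6) gives $\mathrm E\xi\le x_j-\delta b$. Hoeffding's bound [22] for a sum of at most $b$ independent bits is $\mathrm Ee^{\lambda(\xi-\mathrm E\xi)}\le e^{\lambda^2b/8}$, for all real λ. With $\theta=\ln(1+\delta)\in[\delta/2,\delta]$, we obtain

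$$\|t^{-x}w(t)\|^2=\|u\|^2\,\mathrm Ee^{2\theta(\xi-x_j)}\le\|u\|^2e^{\theta^2b/2-2\theta\delta b}\le\|u\|^2e^{-3\delta^2b/4}.$$

If instead $x_j<s_jP_jb-6\delta b$, use the radius $(1+\delta)^{-1}$. The same bound results.

In both cases the norms of the terms of (7) sum to at most $e^{-3\delta^2b/8}\|u\|$. There are at most $(b+1)^g$ vectors $x$, and $(b+1)^ge^{-3\delta^2b/8}\le2^{-cb}$ for large $b$. Finally, $U^{-1}$ preserves norms and maps product vectors to product vectors. ∎

**Lemma 5 (many rounds).** *In time $2^{O(b)}$, a product vector $u$ with $b$ factors can be approximated, with error of norm at most $2^{-cb^{3/2}}\|u\|$, by a sum of at most $2^{(H_1-H_2)b+o(b)}$ local vectors.*

*Proof.* Apply Lemma 4 to $u$, then to each resulting product vector, and so on for $\lceil\sqrt b\,\rceil$ rounds. Discard the product vectors left at the end. Their total norm is at most $2^{-cb^{3/2}}\|u\|$. Lemma 4 is applied only $b^{O(\sqrt b)}=2^{o(b)}$ times, which gives the bound on the number of local vectors.

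In one round, each factor is multiplied by a matrix $U_i^{-1}\mathrm{diag}(1,t_{j(i)})U_i$, and one factor also by the scalar $M^{-g}t^{-x}$. This adds $b^{O(1)}$ to the bit lengths, which therefore remain polynomial. ∎

#### 6.1.3. The algorithm for evaluation

The input is a multilinear polynomial $F$ in $m$ variables, given by its coefficients, and $N\le2^m$ points. All coefficients and coordinates are integers of $m^{O(1)}$ bits. We may assume that $m$ is large.

The values of $F$ have $m^{O(1)}$ bits, so they are determined by their residues modulo the first $m^{O(1)}$ primes. For each such prime, replace the coefficients and coordinates by their least nonnegative residues. Evaluate this smaller instance *over the integers* by the steps below, and reduce the answers modulo the prime. Chinese remaindering then gives the original values.

1. Let $b$ be the least permitted block length with $b\ge m^{4/5}$. Add fewer than $2b$ unused variables, with value zero, so that there are $r$ blocks of length $b$ and $r$ is even. Construct $\mathcal B$ and $C$.

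2. For each $\mathbf U\in\mathcal B^r$, compute the row vector $\nu^{\mathsf T}\mathbf U^{-1}$, applying one $2\times2$ matrix at a time.

3. For each point, write its product vector by blocks as $u=u^{(1)}\otimes\dots\otimes u^{(r)}$. Replace each block by the sum from Lemma 5 and expand. Each term defines a *task*, with a label $(\mathbf U,\mathbf y)\in\mathcal B^r\times C^r$. The task is to compute $\nu^{\mathsf T}\mathbf U^{-1}(w_1\otimes\dots\otimes w_r)$.

4. Let $d$ be the size of a Hamming ball of radius $\gamma'b$, raised to the power $r/2$. Restrict each $w_l$ to its ball. Let $w',w''\in K^d$ be the tensor products of the first and the last $r/2$ of these vectors. The task becomes $w'^{\mathsf T}Gw''$, where the $d\times d$ matrix $G$ consists of entries from step 2 and depends only on the label.

5. Sort the tasks by label. Process those with a common label in batches of $d$, padding the last batch with zeros. One $d\times d$ matrix product gives all the vectors $Gw''$ of a batch, and $d$ inner products complete it.

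6. For each point, add the values of its tasks and round to the nearest integer.

To see that step 6 is correct, note that the residues are at most $m^{O(1)}$. Hence $\|\nu\|\,\|u\|\le2^{O(m\log m)}$. The only approximation is made in step 3. By Lemma 5 and the Cauchy-Schwarz inequality, it changes the value by at most

$$\|\nu\|\,\|u\|\Big(\big(1+2^{-cb^{3/2}}\big)^r-1\Big)\le2^{O(m\log m)-cm^{6/5}}<\frac14 .$$

Rounding therefore returns the exact integer. Together with (1)-(5), this completes the algorithm for one path.

### 6.2. All paths

#### 6.2.1. Explaining the algorithm

Here we share work between paths. Fix $i<j$, a path $T_0$ from $i$ to $j$, and a set $W_0$ with $T_0\subseteq W_0\subseteq[i,j]$. Consider the event that $T_0$ is the only open path from $i$ to $j$, and that $W_0$ is the set of vertices of $[i,j]$ reachable from $i$. It is equivalent to two statements:

1. Among the edges from $W_0$ into $T_0$, exactly those of the path $T_0$ are open.
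2. A vertex of $(i,j)\setminus T_0$ has an open edge from $W_0$ exactly when it belongs to $W_0$.

Both are necessary, since an additional open edge from a reachable vertex into $T_0$ would give a second path. Conversely, they imply by induction along the order that the reachable set is $W_0$. Tracing any open path backwards from $j$ then shows that it equals $T_0$.

The two statements concern disjoint edges, so the probability is a product. We charge the factors of the first statement to the tails of their edges, and those of the second to the heads. The factor charged to a vertex then depends only on its own status, on the part of $W_0$ before it, and on the part of $T_0$ after it. We can therefore sum over $W_0$ one vertex at a time, from right to left.

#### 6.2.2. The algorithm for all paths

For a set $W$ of vertices before $v$ and a set $T$ of vertices after $v$, put

$$\chi_v(W)=\prod_{u\in W}q_{uv},\qquad\psi_v(T)=\prod_{w\in T}q_{vw},\qquad\eta_v(T)=(1-q_{v,\min T})\,\psi_v(T\setminus\{\min T\}),$$

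the last for nonempty $T$. We define tables $G_v(W,T)$ for $i<v\le j$, where $i\in W\subseteq[i,v)$ and $j\in T\subseteq[v,j]$. Start with $G_j(W,\{j\})=1$. For $v<j$, put

$$G_v(W,T)=\begin{cases}\eta_v(T\setminus\{v\})\,G_{v+1}(W\cup\{v\},T\setminus\{v\}),&v\in T,\\[2pt] \chi_v(W)\,G_{v+1}(W,T)+(1-\chi_v(W))\,\psi_v(T)\,G_{v+1}(W\cup\{v\},T),&v\notin T.\end{cases}\tag{8}$$

The three terms correspond to $v$ being on the path, unreachable, and reachable but off the path. By downward induction, $G_v(W,T)$ is the product of the factors charged to $v,\dots,j$, summed over all continuations of $W$. For the path $\{i\}\cup T$ we thus have

$$\sigma_{ij}=\eta_i(T)\,G_{i+1}(\{i\},T).$$

We compute these tables for all $i<j$. We then use (3), computing $D_j$ once for each value of $S\cap[1,j)$. Plausibilities come from (1). The conflict comes from (4), using (5) with $B=\varnothing$.

## 7. COMPLEXITY

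### 7.1. Polynomial evaluation

Call $\tau\ge2$ *admissible* if recursive use of some fixed bilinear algorithm over $\mathbb Q$ multiplies $d\times d$ matrices in $O(d^\tau)$ operations. The schoolbook method gives $\tau=3$. Every $\tau>\omega$ is admissible, and ω is the same over $\mathbb Q$ and $\mathbb C$ [23, Chapter 15]. The theorem of [4] states that $\omega\le9/4$ over $\mathbb C$.

**Proposition 6.** *Fix a design, an admissible τ and $\varepsilon>0$. Put*

$$\alpha=R+1-H_2+\frac\tau2\,h(\gamma),\qquad\beta=H_1-H_2+\frac{\tau-1}2\,h(\gamma).$$

*A multilinear polynomial in $m$ variables can be evaluated exactly at $N\le2^m$ points in deterministic time $O(2^{(\alpha+\varepsilon)m}+N2^{(\beta+\varepsilon)m})$, provided that its coefficients and the coordinates are integers of $m^{O(1)}$ bits.*

*Proof.* Step 1 takes time $2^{O(b)}=2^{o(m)}$, as do the block approximations for each point. Step 2 takes $2^{(R+1)m+o(m)}$ operations. This is within the bound, because $H_2\le H(Y\oplus Z)=h(\gamma)$ and hence $R+1\le\alpha$.

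By Lemmas 2, 3 and 5, there are at most $2^{(R+1-H_2)m+o(m)}$ labels and at most $N2^{(H_1-H_2)m+o(m)}$ tasks. Each label has at most one incomplete batch. A batch costs $O(d^\tau)$ operations, including the formation of its operands. The total is at most

$$2^{(R+1-H_2)m+o(m)}\,d^{\tau}+N\,2^{(H_1-H_2)m+o(m)}\,d^{\tau-1},\qquad d\le2^{h(\gamma')m/2+o(m)}.$$

Choose δ so small that $\tau\,(h(\gamma')-h(\gamma))<\varepsilon$. This gives the stated number of operations, with exponential room for the polynomial number of primes and for sorting.

It remains to bound the cost of an operation. All denominators arise from $\mathcal U$, $(1+\delta)^{\pm1}$, the power of two $M$, and the fixed bilinear algorithm. They therefore divide a power of one fixed integer, with exponent $m^{O(1)}$. The $\ell_1$ norm of the coordinates in the power basis of $K$ is submultiplicative. Thus the tensor products, the sums of $2^{O(m)}$ terms, and the $O(m)$ levels of the matrix recursion keep all numerators of polynomial length. Each operation takes polynomial time. ∎

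We use two designs with $g=12$, both symmetric about $1/2$. A mirrored interval has the same probability as the original, with $Z$ and $Y$ both complemented. Tables 1 and 2 list the six intervals in $[0,1/2]$. Entropies are rounded to five decimals.

| Interval | $s_j$ | $2\ell_j$ | $2P_j$ | $h(s_j)$ |
|---|---|---|---|---|
| 0 to .04 | .02 | .08 | .22 | .14144 |
| .04 to .10 | .07 | .12 | .21 | .36592 |
| .10 to .18 | .14 | .16 | .18 | .58424 |
| .18 to .26 | .22 | .16 | .13 | .76017 |
| .26 to .36 | .31 | .20 | .12 | .89317 |
| .36 to .50 | .43 | .28 | .14 | .98582 |

**Table 1.** The first design, in which $Y=Z$.

For the first design, $\gamma=H_2=0$, $R\approx0.2538$ and $H_1\approx0.5571$. Proposition 6 with $\tau=3$ gives the time

$$O\big(2^{1.254m}+N2^{0.558m}\big).\tag{9}$$

The second design has the same intervals. In each of them we specify $e_z=\Pr(Y\ne Z\mid J=j,Z=z)$. Then

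$$H(Y\mid J=j)=h\big((1-s_j)e_0+s_j(1-e_1)\big),\qquad H(Y\mid Z,J=j)=(1-s_j)h(e_0)+s_jh(e_1).$$

| $s_j$ | $2P_j$ | $e_0$ | $e_1$ | $\Pr(Y\ne Z\mid J=j)$ | $H(Y\mid J=j)$ | $H(Y\mid Z,J=j)$ |
|---|---|---|---|---|---|---|
| .02 | .15 | .01 | .82 | .0262 | .10257 | .09278 |
| .07 | .17 | .02 | .63 | .0627 | .26256 | .19809 |
| .14 | .18 | .04 | .47 | .1002 | .49568 | .34801 |
| .22 | .15 | .07 | .36 | .1338 | .71263 | .49281 |
| .31 | .16 | .09 | .28 | .1489 | .86257 | .56635 |
| .43 | .19 | .14 | .20 | .1658 | .98318 | .64345 |

**Table 2.** The second design.

Here $\gamma=0.108021$, and

$$h(\gamma)\approx0.49392,\qquad R\approx0.08028,\qquad H_1\approx0.58095,\qquad H_2\approx0.39703.$$

At $\tau=9/4$ the formulas give $\alpha<1.2390$ and $\beta<0.4927$. If $\omega\le9/4$, we may take τ slightly above $9/4$ and obtain the time

$$O\big(2^{1.24m}+N2^{0.493m}\big).\tag{10}$$

### 7.2. One path

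**Theorem 7.** *Let the $p_i$ and $q_{ij}$ be rationals in $[0,1]$ of length polynomial in $n$. The conflict $k$ can be computed exactly and deterministically in time*

- *$O(|\Theta|^{0.74})$, without fast matrix multiplication;*
- *$O(|\Theta|^{0.71})$, using the bound $\omega\le9/4$ of [4].*

*If $k<1$, the same bounds hold for the support and plausibility of any given completely specified path, and for the plausibility of any given incompletely specified path.*

*Proof.* By Section 5 it suffices to compute $O(n^2)$ separation probabilities. If $|V|\le n/2$, evaluate (5) directly, in time $2^{n/2}n^{O(1)}$. Otherwise take $m=\lceil\kappa|V|\rceil$ for a constant κ with $1/2<\kappa<1$. Then $N=2^{|V|-m}\le2^m$, and all numbers have $m^{O(1)}$ bits. Listing the coefficients, points and weights takes time $(2^m+N)n^{O(1)}$.

For (9), take $\kappa=0.59$. The two terms have exponents, per vertex, of

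$$1.254\,\kappa=0.73986\qquad\text{and}\qquad1-0.442\,\kappa=0.73922.$$

For (10), take $\kappa=0.5725$. The exponents are

$$1.24\,\kappa=0.7099\qquad\text{and}\qquad1-0.507\,\kappa<0.7098.$$

The gaps to $0.74$ and $0.71$ absorb all polynomial factors. ∎

### 7.3. All paths

**Theorem 8.** *For arbitrary $p_i,q_{ij}\in[0,1]$ with $k<1$, the supports and plausibilities of all completely specified paths can be computed in $O(|\Theta|\log|\Theta|)$ arithmetic operations in total. The only divisions are the final ones by $1-k$.*

*Proof.* Consider an interval $(i,j)$ with $l$ vertices. It has $l+1$ tables $G_v$, each with $2^l$ entries. The products $\chi_v$, $\psi_v$ and $\eta_v$ can be tabulated with $O(1)$ operations per subset, so (8) costs $O((l+1)2^l)$. Computing $\Phi_{ij}=\sum_X\mu(X)$ from tabulated products costs the same.

There are $n+1-l$ such intervals, and

$$\sum_{l=0}^n(n+1-l)(l+1)2^l=O(n2^n).$$

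There are $O(2^n)$ values $D_j$ in all, each costing $O(n)$ operations. Formula (1) costs $O(n)$ per path. ∎

A scan of the result finds a path of greatest support. Table 3 summarizes the bounds.

| Algorithm | Output | Cost |
|---|---|---|
| Bergsten and Schubert [1] | one path | $O(\lvert\Theta\rvert\log\lvert\Theta\rvert)$ arithmetic operations |
| Theorem 7 | one path | $O(\lvert\Theta\rvert^{0.74})$ bit operations |
| Theorem 7 with [4] | one path | $O(\lvert\Theta\rvert^{0.71})$ bit operations |
| Theorem 8 | all paths | $O(\lvert\Theta\rvert\log\lvert\Theta\rvert)$ arithmetic operations |

**Table 3.** The earlier and the new algorithms. Bit bounds assume inputs of polynomial length.

### 7.4. Support and the counting of cuts

**Proposition 9.** *For a simple graph with $l$ vertices, the number of cuts of each size can be obtained in polynomial time from the support of one path, in an instance with $n=l+2$ and inputs of polynomial length.*

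*Proof.* Let the graph have vertex set $V=\{2,\dots,n-1\}$. Put $x=2^{-l-1}$ and $\epsilon=x^{l^2+2}$. Let $\Delta_v$ be the number of earlier neighbors of $v$ minus the number of later ones.

Set $p_1=p_n=1$, $q_{1n}=0$ and $p_v=0$ on $V$. For $v\in V$, set $q_{1v}=\epsilon$ and $q_{vn}=\epsilon x^{\Delta_v}$. Within $V$, set $q_{uv}=x^2$ on the edges of the graph and $q_{uv}=1$ elsewhere. Then $k=0$, and (2), (3) and (5) give $\mathrm{Spt}(\{1,n\})=\sum_{X\subseteq V}\mu(X)$.

Let $e_+$ and $e_-$ count the edges cut by $X$ whose earlier and later end, respectively, lies in $X$. Then $\sum_{v\in X}\Delta_v=e_--e_+$, and so

$$\mu(X)=\epsilon^l\,x^{e_++e_-}\prod_{v\in X}(1-\phi_v),\qquad0\le\phi_v\le\epsilon.$$

Thus $\epsilon^{-l}\,\mathrm{Spt}(\{1,n\})$ differs from $\sum_Xx^{\mathrm{cut}(X)}$ by at most $2^ll\epsilon<x^{l^2}/2$. The latter sum is an integer multiple of $x^{l^2}$, so rounding recovers it. Its digits in base $1/x$ count the sets $X$ with each cut size. ∎

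Any exponent for support is therefore also an exponent for counting cuts. In particular, a bound $|\Theta|^{o(1)}$ would solve Max-Cut on dense graphs in subexponential time, which is left open in [9].

## 8. CONCLUSIONS

For evidence of polynomial bit length in a complete directed acyclic graph, the exact support and plausibility of a path can be found exponentially faster than the frame can be listed. The exponent is $0.74$ without fast matrix multiplication and $0.71$ with $\omega\le9/4$. We do not claim that either is optimal. The method works with numerical values, and its constants are too large for the graphs met in applications. There the recurrence (8) is the useful result, since it evaluates every path within the bound previously known for one.

For incompletely specified paths we have obtained the plausibility. Whether their belief can also be computed in time $O(|\Theta|^{1-c})$, for some $c>0$, remains open.
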